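# The Complexity of the Value of Stochastic Modeling in Two-Stage Programs with Cost Uncertainty and Moment Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value of stochastic modeling (VSM) is the largest regret of a first-stage decision over all distributions that agree with the available information. For two-stage linear programs with cost uncertainty, Delage, Arroyo and Ye proved that it is NP-hard to evaluate when the number $d$ of random parameters grows. We sharpen this theorem to matching upper and lower bounds. We consider bounded programs whose recourse is always feasible, and a fixed distributional set given by $m$ nondegenerate moments, total mass included. The set prescribes the mean and either a covariance bound (on $\mathbb R^d$, a polytope or an ellipsoid) or exact polynomial moments (on a polytope or an ellipsoid). When the first-stage constraints are reached only through a stochastic programming solver, $\Theta(\epsilon^{-dm/2})$ calls are necessary and sufficient for a normalized additive error $\epsilon$. Under the Strong Exponential Time Hypothesis, no algorithm with polynomial dependence on the input size has a smaller exponent. Already for $d=1$, deciding whether the mean value solution has positive VSM is NP-hard with continuous variables. Under mean and variance information it is $\Sigma_2^p$-hard with integer variables. When $d$ is unrestricted, under mean and covariance information, it is NP-hard to tell a VSM of zero from one that nearly attains the elementary a priori bound.

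## 1 Introduction

A planner who knows only a few moments of future costs can act on that knowledge, or can first pay for a complete probabilistic model. Delage, Arroyo and Ye [12] studied this choice for two-stage programs with an uncertain objective. They showed that the solution of the mean value problem (MVP) is distributionally robust for many distributional sets. They then introduced the value of stochastic modeling (VSM), the most that knowledge of the distribution could save. Their main theorem [12, Theorem 4.3] states that evaluating the VSM is NP-hard. Its proof concerns exact evaluation and uses one random parameter for each item of a Partition instance. They also proposed upper and lower bounds, with no guarantee on the gap between them, and asked for tighter ones.

In this paper, we determine what it costs to close that gap. We consider bounded programs whose recourse is always feasible and whose cost is $R$-Lipschitz in $d$ random parameters. We fix a distributional set described by $m$ nondegenerate moments, in the sense of Definition 2.2. Then $O(\epsilon^{-dm/2})$ stochastic programs, each with at most $m$ scenarios, locate the VSM in an interval of length $\epsilon R$ (Theorem 4.4). Every method that reaches the first-stage constraints only by solving stochastic programs needs $\Omega(\epsilon^{-dm/2})$ of them. Under the Strong Exponential Time Hypothesis (SETH), the exponent is also optimal for algorithms that read all the data and depend polynomially on its size (Theorem 3.3). Table 1 lists the exponents.

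| Information | $m$ | Exponent $dm/2$ | $d=1,2,3$ |
|---|---|---|---|
| Mean, bounded support | $d+1$ | $d(d+1)/2$ | $1,\ 3,\ 6$ |
| Mean, covariance bound | $\binom{d+2}{2}$ | $d(d+1)(d+2)/4$ | $3/2,\ 6,\ 15$ |
| Moments up to degree $k$, bounded support | $\binom{d+k}{k}$ | $\frac d2\binom{d+k}{k}$ | depends on $k$ |

*Table 1: The exponent of $1/\epsilon$ for regular distributional sets.*

We also strengthen the hardness theorem of [12] in three ways. One random parameter, alongside deterministic costs, already makes it NP-hard to decide whether the VSM is positive. With integer variables and mean and variance information, this question is $\Sigma_2^p$-hard. Finally, under a mean and a unit covariance bound, the VSM of an MVP solution always lies in $[0,R\sqrt d]$. When $d$ is part of the input, it is NP-hard to distinguish $0$ from $(1-\gamma)R\sqrt d$ for any fixed rational $\gamma\in(0,1)$.

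The VSM is a worst-case form of Birge's value of the stochastic solution [8], and is also known as ex-ante distributionally robust regret. Perakis and Roels [17] studied it for the newsvendor problem. The closest recent work is that of Fiechtner and Blanchet [15]. For Wasserstein balls, they prove NP-hardness and give exact algorithms and a convex relaxation whose gap is of the order of the radius. Related quantities include the worst-case expected cost [7], the regret over an uncertainty set [18], and the value of the distributionally robust solution [1]. We know of no earlier matching upper and lower bounds for evaluating the VSM.

Several of our tools come from elsewhere. The compact description of a parabola is a variant of the folding constructions of Ben-Tal and Nemirovski [6], Yarotsky [23], and Beach, Hildebrand and Huchette [4]. Sugishita and Carvalho [20] showed that a single scalar variable can make bilevel linear programming hard. Discretizing at mesh $\sqrt\epsilon$ goes back to Dudley [13] and Bronshtein and Ivanov [10], and was used in nonconvex optimization by Vavasis [21]. Our query bound uses the cropped cube of [11], and our high-dimensional result adapts the hardness of quadratic and norm maximization [5, 9]. The two main new steps are a recourse problem that forces all $dm$ coordinates of a worst-case distribution to be searched jointly, and a single set of $O(\epsilon^{-d/2})$ scenarios that serves against every competing decision, even on unbounded support.

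Section 2 presents the model. Section 3 proves the hardness results, and Section 4 gives the matching algorithm. Section 5 concludes. The lemmas are proved in the appendices.

## 2 Cost Uncertainty and Moment Information

We study the program

$$
\text{(SLP)}\qquad \min_{x\in\mathcal X}\ \mathbb E_F[g(x,\xi)],\qquad g(x,z):=c_1^{\mathsf T}x+\min_{y\in\mathcal Y(x)}\{c_2^{\mathsf T}y+z^{\mathsf T}C_2y\},
$$

where $\xi\in\mathbb R^d$ has mean zero. The sets $\mathcal X$ and $\mathcal Y(x)$ are given by linear inequalities in $x$ and in $(x,y)$ respectively, and possibly by integrality requirements. The MVP minimizes $g(x,0)$. A *scenario problem* is an SLP in which $F$ has finite support.

A cost vector with mean $\mu$ and covariance bound $LL^{\mathsf T}$ is brought to this form by writing it as $\mu+L\xi$. Conversely, our program is that of [12] with cost vector $(1,\xi)$. Thus $d$ counts only the coordinates that are random.

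**Assumption 2.1.** *The data are rational, $\mathcal X$ is nonempty and bounded, and the sets $\mathcal Y(x)$, $x\in\mathcal X$, are nonempty and uniformly bounded. A rational $R>0$ is given such that $\|C_2y\|\le R$ on all these sets.*

Unmarked norms are Euclidean. Each $g(x,\cdot)$ is concave and $R$-Lipschitz. For a rational $x_1\in\mathcal X$ and a distributional set $\mathcal D$, let

$$
\operatorname{Reg}(x_1,F):=\mathbb E_F[g(x_1,\xi)]-\inf_{x\in\mathcal X}\mathbb E_F[g(x,\xi)],\qquad \operatorname{VSM}(x_1):=\sup_{F\in\mathcal D}\operatorname{Reg}(x_1,F).
$$

We write $N$ for the encoding length of the program, $x_1$ and $R$.

**Definition 2.2.** *Let $\mathcal S\subseteq\mathbb R^d$ be a rational polytope or ellipsoid with nonempty interior. In type I below, $\mathcal S=\mathbb R^d$ is also allowed.*

- *A set of type I has the form*
$$\mathcal D(\mathcal S,0,I):=\{F:\ F(\mathcal S)=1,\ \mathbb E_F[\xi]=0,\ \mathbb E_F[\xi\xi^{\mathsf T}]\preceq I\}.$$
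*Here $f$ lists the $m=\binom{d+2}2$ monomials of degree at most two, and $b$ lists their expectations under mean $0$ and covariance $I$.*
- *A set of type II has the form $\{F: F(\mathcal S)=1,\ \mathbb E_F[f(\xi)]=b\}$. Here $f$ is a list of $m\ge d+1$ rational polynomials that starts with $1,z_1,\dots,z_d$, and the corresponding entries of $b\in\mathbb Q^m$ are $1,0,\dots,0$.*

*Such a set is regular of order $m$ if $b$ is interior to the convex cone generated by $f(\mathcal S)$ in $\mathbb R^m$.*

Regularity holds whenever the entries of $f$ are linearly independent and $b$ is the moment vector of a density on $\mathcal S$. Otherwise, separation would give a nonzero polynomial that is nonnegative on $\mathcal S$ and has nonpositive expectation under that density. In particular, the set $\mathcal D(\mathbb R^d,0,I)$ used in [12, Theorem 4.3] is regular. Regularity also implies $0\in\mathcal S$.

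**Lemma 2.3.** *For a regular set, there are distinct nonzero rational points $u_1,\dots,u_m\in\operatorname{int}\mathcal S$ and weights $p_k>0$ such that $f(u_1),\dots,f(u_m)$ is a basis of $\mathbb R^m$ and $\sum_kp_kf(u_k)=b$.*

We call the $u_k$ *anchors* and put $p_{\min}=\min_kp_k$. Except in Section 3.4, the set $\mathcal D$ is fixed and is not part of the input. Implied constants depend only on $\mathcal D$.

## 3 Hardness of VSM Evaluation

### 3.1 A Family of Hard Programs

Fix a regular set $\mathcal D$ and an integer $\ell\ge1$, and let $n=dm\ell$. We build a program in which any distribution that causes regret has mass near every anchor. The position of each of these $m$ masses encodes $d\ell$ bits, and a competing decision gains only if it predicts all $n$ bits.

Let $\mathcal Q_\ell$ be the polytope of all $(\beta,a^+,a^-)\in\mathbb R^{3\ell}$ such that, for $i=1,\dots,\ell$,

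$$
2^{-\ell}\beta_i\le a_i^+\le\beta_i,\qquad 2^{-\ell}(1-\beta_i)\le a_i^-\le1-\beta_i,\qquad a_i^++a_i^-=2^{-i}+t_{i+1},
$$

where $t_i:=a_i^+-a_i^-$ and $t_{\ell+1}:=0$. These constraints imply $\beta\in[0,1]^\ell$. Define the affine functions $t:=t_1$ and $\sigma:=\sum_{i=1}^\ell(4^{-i}+2^{1-i}t_{i+1})$.

**Lemma 3.1.** *On $\mathcal Q_\ell$ we have $|t|\le1$, $0\le\sigma\le1$ and*
$$\sigma-t^2\ \ge\ 4^{1-\ell}\sum_i\beta_i(1-\beta_i).$$
*Each binary $\beta$ extends to exactly one point of $\mathcal Q_\ell$. At these points $\sigma=t^2$, and $t$ runs through the $2^\ell$ odd multiples of $2^{-\ell}$ in $(-1,1)$.*

Let $\mathcal Q=(\mathcal Q_\ell)^{dm}$, with $d$ copies assigned to each anchor. A point $x\in\mathcal Q$ determines $\beta(x)\in[0,1]^n$ and, for each anchor, vectors $t^k,\sigma^k\in\mathbb R^d$. For a rational constant $\tau\in(0,1]$, to be chosen small, set

$$
\bar w^k:=\big(u_k,\ \tfrac12\|u_k\|^2\big),\qquad e^k:=\Big(\tau t^k,\ \ \tau u_k^{\mathsf T}t^k+\tfrac{\tau^2}2\sum_j\sigma^k_j\Big).
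$$

With $U:=d+\max_k\|u_k\|_1$, we have $\|e^k\|_\infty\le U\tau$. Define the recourse profit

$$
\begin{aligned}
\Phi(x,z):=\max_{\lambda,e,v,s}\quad& z^{\mathsf T}v-s\\
\text{subject to}\quad&(v,s)=\textstyle\sum_k\lambda_k\bar w^k+e,\quad \lambda\ge0,\quad\sum_k\lambda_k=1,\\
&\|e-e^k\|_\infty\le2U\tau(1-\lambda_k),\quad k=1,\dots,m.
\end{aligned}\tag{1}
$$

The choice $\lambda_k=1$, $e=e^k$ is feasible for every $k$. The constraints are jointly linear in $x$ and the recourse variables, so $\Phi$ is concave in $x$.

We compare $\Phi$ with a baseline profit $\Phi_0$. Put

$$\eta:=p_{\min}\tau^24^{-\ell}/8 .$$

In type I, let $\Phi_0\equiv d/2$. In type II, take an integer $r$ with $\mathcal S\subseteq[-r,r]^d$ and the least $\ell'\ge1$ with $dr^24^{-\ell'}\le\eta$, and let

$$\Phi_0(z):=\eta+\sum_{j=1}^d\ \max_{\mathcal Q_{\ell'}}\ \big(rz_jt-r^2\sigma/2\big).$$

The *gain* of $x\in\mathcal Q$ under $F$ is

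$$\mathcal G(x,F):=2\eta+\mathbb E_F[\Phi(x,\xi)-\Phi_0(\xi)].$$

For $\hat\beta\in\{0,1\}^n$, the *corner* of $\hat\beta$ is $\{\beta\in[0,1]^n:\|\beta-\hat\beta\|_1<1/2\}$.

**Lemma 3.2.** *One can choose $\tau$, depending only on $\mathcal D$, so that the following hold for every $\ell$.*

1. *If $\beta(x)$ is binary, then $\mathcal G(x,F)\ge\eta$ for some $F\in\mathcal D$.*
2. *If $\mathcal G(x,F)>0$ for some $F\in\mathcal D$, then $\beta(x)$ lies in a corner.*
3. *For the Dirac measure $\delta_0$, we have $\mathcal G(x,\delta_0)<0$ for all $x\in\mathcal Q$.*

Given a polytope $\mathcal B\subseteq[0,1]^n$, let $\mathrm{SLP}(\mathcal B)$ have the first-stage set

$$\mathcal X=\{0\}\cup\{\theta(1,x):\ 0\le\theta\le1,\ x\in\mathcal Q,\ \beta(x)\in\mathcal B\}$$

and the cost

$$g\big(\theta(1,x),z\big)=-\theta\big(2\eta+\Phi(x,z)\big)-(1-\theta)\Phi_0(z).$$

This is an SLP with continuous variables, by the usual homogenization [3]. Multiply by $\theta$ all constant terms in the descriptions of $\mathcal Q$, $\mathcal B$ and (1), and multiply by $1-\theta$ those in the description of $\Phi_0$. Since $\mathcal Q$, $\mathcal Q_{\ell'}$ and the feasible set of (1) are nonempty and bounded, a zero multiplier forces the associated variables to vanish. An additive constant in the cost does not affect regret and can be dropped.

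The size of $\mathrm{SLP}(\mathcal B)$ is polynomial in $\ell$ and the size of $\mathcal B$. Assumption 2.1 holds with a constant $R$ that depends only on $\mathcal D$. Moving from $0$ to $\theta(1,x)$ lowers the expected cost by $\theta\,\mathcal G(x,F)$. Lemma 3.2 therefore shows that $x_1=0$ is the unique MVP solution, and that

$$
\begin{cases}\operatorname{VSM}(0)\ge\eta&\text{if $\mathcal B$ contains a binary point,}\\ \operatorname{VSM}(0)=0&\text{if $\mathcal B$ meets no corner.}\end{cases}\tag{2}
$$

### 3.2 The Case of a Fixed Number of Random Parameters

SETH [16] asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\gamma)n})$.

We also use a model that needs no hypothesis. In the *solver model*, an algorithm knows all the data except the constraints defining $\mathcal X$. It may submit any distribution with a finite mean, whether or not it lies in $\mathcal D$, and it receives the optimal value and some optimal solution of the SLP. Only these calls are counted.

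**Theorem 3.3.** *Fix $d\ge1$ and a regular set $\mathcal D$ of order $m$. Consider programs that satisfy Assumption 2.1, have only continuous variables, and have $x_1$ as their unique MVP solution.*

1. *It is NP-hard to decide whether $\operatorname{VSM}(x_1)>0$. Hence, unless $\mathrm P=\mathrm{NP}$, the VSM cannot be approximated within any finite factor in polynomial time.*
2. *Under SETH, there is no $\gamma>0$ for which an algorithm estimates $\operatorname{VSM}(x_1)$ within $\epsilon R$ in time $\epsilon^{-dm/2+\gamma}N^{O(1)}$.*
3. *In the solver model, an algorithm that estimates $\operatorname{VSM}(x_1)$ within $\epsilon R$ with probability at least $2/3$ needs $\Omega(\epsilon^{-dm/2})$ calls in the worst case as $\epsilon\to0$.*

*Proof:* Take a CNF formula in which no clause repeats a variable. Add fewer than $dm$ unused variables so that their number is $n=dm\ell$. Let $\mathcal B$ be the set of $\beta\in[0,1]^n$ for which the literals of every clause sum to at least one, where a negated variable has value $1-\beta_i$.

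A satisfying assignment is a binary point of $\mathcal B$. Conversely, if $\mathcal B$ meets the corner of $\hat\beta$, then every clause sum at $\hat\beta$ exceeds $1/2$, so $\hat\beta$ satisfies the formula. By (2), the VSM is at least $\eta$ for satisfiable formulas and is zero otherwise. This proves part 1.

An estimate with $\epsilon=\eta/(3R)=\Theta(4^{-\ell})$ separates the two cases. In part 2 we may assume $\gamma<dm/2$. Such an algorithm would decide $k$-SAT, for every $k$, in time

$$4^{\ell(dm/2-\gamma)}\operatorname{poly}(n)=2^{(1-2\gamma/(dm))n}\operatorname{poly}(n),$$

which contradicts SETH.

For part 3, take the largest $\ell$ with $\eta\ge3\epsilon R$, so that $2^n=\Omega(\epsilon^{-dm/2})$. Let $\mathcal B_*$ be the cube with all corners removed, and let $\mathcal B_{\hat\beta}$ be the cube with all corners removed except that of $\hat\beta$. These are polytopes, because the $\ell_1$ distance to a vertex is affine on the cube. By (2), the VSM is zero for $\mathcal B_*$ and at least $\eta$ for every $\mathcal B_{\hat\beta}$. The programs differ only in $\mathcal X$.

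Consider a call $F$, and let $a^*$ be the larger of $0$ and $\max\{\mathcal G(x,F):x\in\mathcal Q,\ \beta(x)\in\mathcal B_*\}$. The set

$$\{\beta(x):x\in\mathcal Q,\ \mathcal G(x,F)>a^*\}$$

is convex, by concavity of $\mathcal G(\cdot,F)$, and it is covered by the corners. The corners are disjoint and relatively open in the cube, so this set lies in one of them. Hence a correct answer for $\mathcal B_*$ is correct for all but at most one $\mathcal B_{\hat\beta}$. Let the solver return that answer whenever it is correct.

Suppose the algorithm makes at most $q$ calls. For each outcome of its random choices, its runs on $\mathcal B_*$ and on $\mathcal B_{\hat\beta}$ coincide for all but $q$ vectors $\hat\beta$. For a uniformly random $\hat\beta$, its output on $\mathcal B_{\hat\beta}$ is therefore below $\eta/2$ with probability at least $2/3-q2^{-n}$. This probability must be at most $1/3$, so $q\ge2^n/3$. □

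### 3.3 The Case of Integer Variables

The model of [12] allows integer variables. With them, polynomially many calls to an integer programming solver cannot decide in polynomial time whether the VSM is positive, unless the polynomial hierarchy collapses.

**Proposition 3.4.** *For mixed-integer programs satisfying Assumption 2.1, with $d=1$ and $\mathcal D=\mathcal D(\mathbb R,0,1)$, it is $\Sigma_2^p$-hard to decide whether the unique MVP solution has positive VSM.*

*Proof:* For a CNF formula $\varphi$, deciding the sentence $\forall\beta\in\{0,1\}^\ell\ \exists\zeta:\varphi(\beta,\zeta)$ is $\Pi_2^p$-complete [22]. Let $x\in\{0,1\}$ have cost $4^{-\ell}x/10$. The recourse may do nothing and earn zero. Alternatively, it chooses a point of $\mathcal Q_\ell$ with binary $\beta$, and a binary $\zeta$, such that each clause sum is at least $1-x$. It then earns $zv-v^2/2$, where $v=2+t$. This is affine in the recourse variables because $v^2=4+4t+\sigma$. One binary variable multiplying the constant terms models the choice between the two options.

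At $z=0$ doing nothing is optimal, so $x_1=0$ is the unique MVP solution. If the sentence is true, the recourse profit does not depend on $x$, and $\operatorname{VSM}(0)=0$.

Suppose the sentence fails at some $\beta$, with associated value $v\in(1,3)$. At $z=v$, the decision $x=1$ earns $v^2/2$. The decision $x=0$ earns at most $v^2/2-2\cdot4^{-\ell}$, since distinct values of $v$ are at least $2^{1-\ell}$ apart. At no $z$ does $x=1$ earn less than $x=0$. The distribution with mass $1/(1+v^2)\ge1/10$ at $v$ and the rest at $-1/v$ has mean zero and variance one. Thus $\operatorname{VSM}(0)\ge4^{-\ell}/10$. □

### 3.4 The Case of Many Random Parameters

Now let $d$ be part of the input, and let $\mathcal D=\mathcal D(\mathbb R^d,0,I)$. If $x_1$ solves the MVP, then Jensen's inequality and the Lipschitz property give, for all $x\in\mathcal X$ and $F\in\mathcal D$,

$$\mathbb E_F[g(x_1,\xi)]\le g(x_1,0)\le g(x,0)\le\mathbb E_F[g(x,\xi)]+R\sqrt d .$$

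Hence $0\le\operatorname{VSM}(x_1)\le R\sqrt d$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method always shortens this interval by a fixed fraction.

**Theorem 3.5.** *For every rational $\gamma\in(0,1)$, it is NP-hard to distinguish $\operatorname{VSM}(x_1)=0$ from $\operatorname{VSM}(x_1)=(1-\gamma)R\sqrt d$ under $\mathcal D(\mathbb R^d,0,I)$. This holds for continuous programs satisfying Assumption 2.1 with $\mathcal X=[0,1]$, $c_2=0$, and $x_1$ the unique MVP solution.*

*Proof:* A Label Cover instance consists of a bipartite multigraph with sides $W$ and $V$, in which all vertices of $V$ have the same degree $D$, and a map $\pi_e$ from labels of $W$ to labels of $V$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of one endpoint to that of the other. For suitable fixed label sets, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\gamma^2$ can [2, 19]; see [14] for the regular form. By taking disjoint copies, we may assume that $|V|$ is a square. Put $R=D\sqrt{|V|}$.

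Give each $i\in W$ a probability vector $\alpha_i$ on its labels, and let $\mathcal K_0$ be the polytope of the resulting vectors

$$w_{j,l}=\sum_{e=(i,j)}\ \sum_{a:\,\pi_e(a)=l}\alpha_{i,a},\qquad j\in V,\ l\text{ a label}.$$

Since $\sum_lw_{j,l}=D$, we have $\|w\|^2\le D\sum_j\max_lw_{j,l}$. The right side is convex in $\alpha$, so it is maximized at a labeling of $W$. Its maximum is $D$ times the largest number of satisfiable edges. Thus $\rho:=\max_{\mathcal K_0}\|w\|$ is at most $\gamma R$ in the second case. In the first case a satisfying labeling gives $\rho=R$.

Pad with zeros so that the dimension $d$ is a power of four, and index the coordinates by binary vectors. Consider the $2d^2$ orthogonal maps

$$(Gw)_i=\pm(-1)^{a\cdot i}\,w_{i\oplus a'},$$

indexed by a sign and binary vectors $a,a'$. For a uniformly random $G$, averaging first over $a$ and then over $a'$ gives the standard identity $\mathbb E[Gw(Gw)^{\mathsf T}]=\|w\|^2I/d$. Also $\mathbb E[Gw]=0$. Let $\mathcal K=\operatorname{conv}\bigcup_GG\mathcal K_0$. Then

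$$\sup_{F\in\mathcal D}\mathbb E_F\Big[\max_{y\in\mathcal K}\xi^{\mathsf T}y\Big]=\rho\sqrt d .$$

Indeed, Cauchy–Schwarz gives the upper bound, and $\xi=\sqrt d\,Gw/\rho$ attains it when $w\in\mathcal K_0$ has norm $\rho$.

Take $g(x,z)=\gamma R\sqrt d\,x+\min_{y\in x\mathcal K}z^{\mathsf T}y$ on $[0,1]$. The constraint $y\in x\mathcal K$ has the polynomial-size linear description $y=\sum_GGw_G$, $w_G\in\theta_G\mathcal K_0$, $\theta\ge0$, $\sum_G\theta_G=x$. The unique MVP solution is $0$. Since $\mathcal K=-\mathcal K$, we get $\operatorname{VSM}(0)=\max\{0,\rho-\gamma R\}\sqrt d$. □

## 4 Bounding the VSM to Any Accuracy

We return to a fixed regular set $\mathcal D$ and show that the exponent in Theorem 3.3 is attained. Integer variables are allowed in both stages, and $x_1$ need not solve the MVP.

### 4.1 A Lower Bound from Finitely Many Scenarios

**Definition 4.1.** *Let $T\subset\mathcal S$ be a finite set containing the anchors, and let $K\ge2\sqrt d$ be a power of two. In type I, let $V$ be the set of nonzero points of $K^{-1}\mathbb Z^d\cap[-1,1]^d$, and let $f^{(2)}(v)$ be $f(v)$ with its entries of degree zero and one replaced by $0$. In type II, let $V=\emptyset$. Define*

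$$\mathcal P:=\Big\{(\alpha,\alpha')\ge0:\ \sum_{z\in T}\alpha_zf(z)+\sum_{v\in V}\alpha'_vf^{(2)}(v)=b\Big\}$$

*and $F_\alpha:=\sum_z\alpha_z\delta_z$. Let $\mathcal{LB}(T,K)$ be the largest value of $\operatorname{Reg}(x_1,F_\alpha)$ over the vertices of $\mathcal P$.*

In type I, the equations say that $F_\alpha$ is a centered distribution with covariance $I-\sum_v\alpha'_vvv^{\mathsf T}$. In both types, $\mathcal P$ is bounded, and it is nonempty by Lemma 2.3. Every $F_\alpha$ lies in $\mathcal D$, so

$$\mathcal{LB}(T,K)\le\operatorname{VSM}(x_1).$$

There are at most $(|T|+|V|)^m$ vertices, and each gives a scenario problem with at most $m$ scenarios.

### 4.2 A Matching Upper Bound

In the next two lemmas we scale the costs so that $R=1$. For $x\in\mathcal X$, put

$$\Delta_x^0:=g(x_1,0)-g(x,0),\qquad\Delta_x(z):=g(x_1,z)-g(x,z)-\Delta_x^0 ,$$

so that $|\Delta_x(z)|\le2\|z\|$. The first lemma gives a polynomial that dominates $\Delta_x$ on $T$. The second chooses $T$ so that this domination extends, up to a small error, to all of $\mathcal S$.

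**Lemma 4.2.** *There is a constant $M$, depending only on $\mathcal D$, with the following property. For all $T,K$ as in Definition 4.1 and all $x\in\mathcal X$, there is a polynomial $P=\pi^{\mathsf T}f$ with $\|\pi\|\le M$, convex in type I, such that $P\ge\Delta_x$ on $T$ and*

$$\Delta_x^0+\mathbb E_F[P(\xi)]\le\mathcal{LB}(T,K)+O(K^{-2})\qquad\text{for all }F\in\mathcal D .$$

**Lemma 4.3.** *For $K$ as in Definition 4.1, one can construct a set $T\subset\mathcal S$ of $O(K^d)$ rational points of bit length $O(\log K)$, containing the anchors, from $O(K^{2d})$ values of $g(x_1,\cdot)$ and $O(K^{dm})$ arithmetic operations. It has the following property. Let $x\in\mathcal X$, and let $P=\pi^{\mathsf T}f$ have $\|\pi\|\le M$ and be convex in type I. If $P\ge\Delta_x$ on $T$, then*

$$\Delta_x(z)\le P(z)+O(K^{-2})(1+\|z\|^2)\qquad\text{for all }z\in\mathcal S .$$

The set $T$ depends on $x_1$ but not on the competitor $x$, which is unknown when $T$ is built.

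**Theorem 4.4.** *Fix a regular set $\mathcal D$ of order $m$. Given a program satisfying Assumption 2.1, a decision $x_1\in\mathcal X$ and $\epsilon\in(0,1)$, one can compute a distribution $F^*\in\mathcal D$ with at most $m$ atoms such that*

$$\operatorname{Reg}(x_1,F^*)\le\operatorname{VSM}(x_1)\le\operatorname{Reg}(x_1,F^*)+\epsilon R .$$

*The computation solves $O(\epsilon^{-d})$ second-stage problems at $x_1$ and $O(\epsilon^{-dm/2})$ scenario problems with at most $m$ scenarios. If all variables are continuous, it takes time $\epsilon^{-dm/2}\operatorname{poly}(N,\log(1/\epsilon))$.*

*Proof:* Scale so that $R=1$, and take $T$ from Lemma 4.3. For $x\in\mathcal X$, take $P$ from Lemma 4.2. Second moments are bounded on $\mathcal D$, so every $F\in\mathcal D$ satisfies

$$\mathbb E_F[g(x_1,\xi)-g(x,\xi)]\le\Delta_x^0+\mathbb E_F[P(\xi)]+O(K^{-2})\le\mathcal{LB}(T,K)+O(K^{-2}).$$

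The constants do not depend on $x$, $F$ or the program. A power of two $K=\Theta(\epsilon^{-1/2})$ therefore gives $\operatorname{VSM}(x_1)\le\mathcal{LB}(T,K)+\epsilon$.

Since $|T|+|V|=O(K^d)$, the vertices of $\mathcal P$ are found by solving $O(K^{dm})$ linear systems of size $m$, whose entries have $O(\log K)$ bits. Solve the scenario problem at each vertex and let $F^*$ have the largest regret. With continuous variables, each problem is a linear program of size polynomial in $N$ and $\log K$. □

This algorithm uses $\mathcal X$ only through the optimal values of scenario problems. Together with Theorem 3.3, it gives the following.

**Corollary 4.5.** *Under Assumption 2.1, for every fixed regular set of order $m$, estimating the VSM within $\epsilon R$ takes $\Theta(\epsilon^{-dm/2})$ calls in the solver model. For continuous programs and under SETH, $dm/2$ is the infimum of the exponents $a$ for which time $\epsilon^{-a}N^{O(1)}$ suffices.*

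## 5 Conclusion

For a fixed regular distributional set, the cost of evaluating the VSM is governed by the product of the number of random parameters and the number of known moments. Each additional moment shrinks the distributional set but raises the exponent by $d/2$. Relative accuracy is NP-hard even with one random parameter. With many parameters and mean and covariance information, improving the a priori interval by a fixed fraction is NP-hard as well.

These are worst-case statements. The constants in Theorem 4.4 depend on the distributional set and may be large, and we report no numerical experiments. It remains open which structured models, such as the fleet composition problem of [12], admit smaller exponents.

## A Proof of Lemma 2.3

By regularity, $b$ is interior to a simplex whose vertices are nonnegative combinations of finitely many vectors $f(z_i)$ with $z_i\in\mathcal S$. There are at least $m$ of these points, and the property survives small perturbations of them.

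For any $m-1$ distinct indices, $\det[b,f(z_{i_1}),\dots,f(z_{i_{m-1}})]$ is a nonzero polynomial in the points, because $b\ne0$ and $f(\mathcal S)$ spans $\mathbb R^m$. We may therefore perturb the $z_i$ to nonzero rational points of $\operatorname{int}\mathcal S$ at which none of these determinants vanishes.

By Carathéodory's theorem, $b$ is a positive combination of linearly independent vectors $f(z_i)$. If fewer than $m$ were used, one of the determinants would vanish. □

## B Proof of Lemma 3.1

Since $|t_i|\le2^{-i}+t_{i+1}$, backward induction gives $|t_i|\le2^{1-i}-2^{-\ell}$. Hence $|t|\le1$ and $\sigma\le3\sum_i4^{-i}\le1$. Summing the identities $(2^{-i}+t_{i+1})^2-t_i^2=4a_i^+a_i^-$ gives

$$\sigma-t^2=4\sum_ia_i^+a_i^-\ge4^{1-\ell}\sum_i\beta_i(1-\beta_i)\ge0 .$$

For binary $\beta$, one of $a_i^+,a_i^-$ vanishes. This forces $t_i=(2\beta_i-1)(2^{-i}+t_{i+1})$ and $\sigma=t^2$. The point so defined is feasible, because $2^{-\ell}\le2^{-i}+t_{i+1}\le1$. By backward induction from $t_\ell=\pm2^{-\ell}$, the value $t_i$ runs through the odd multiples of $2^{-\ell}$ in $(-2^{1-i},2^{1-i})$. □

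## C Proof of Lemma 3.2

Write $\omega(v,s):=s-\frac12\|v\|^2$, $v^k:=u_k+\tau t^k$, and

$$\omega_k:=\omega(\bar w^k+e^k)=\tfrac{\tau^2}{2}\sum_j\big(\sigma_j^k-(t_j^k)^2\big)\ge0 .$$

Let $\operatorname{dist}(x)$ be the $\ell_1$ distance from $\beta(x)$ to $\{0,1\}^n$. Since $2\beta_i(1-\beta_i)\ge\min\{\beta_i,1-\beta_i\}$, Lemma 3.1 gives

$$\sum_k\omega_k\ge\tau^24^{-\ell}\operatorname{dist}(x).\tag{3}$$

Define

$$\mathcal L(x,z):=\tfrac12\|z\|^2-\Phi(x,z)=\min\big\{\tfrac12\|z-v\|^2+\omega(v,s)\big\},$$

where the minimum is over the feasible set of (1). Choosing $\lambda_k=1$ shows that $\mathcal L(x,v^k)\le\omega_k$. In this appendix, constants depend on neither $\tau$ nor $\ell$.

**Lemma C.1.** *There is a constant $\kappa$ such that, for all small enough $\tau$, every $x\in\mathcal Q$ and $z\in\mathbb R^d$ admit an index $k$ with*

$$\mathcal L(x,z)\ge\omega_k\qquad\text{and}\qquad\|z-u_k\|^2\le\kappa\big(\mathcal L(x,z)+\tau^2\big).$$

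*Proof:* Take an optimal solution of (1). Let $\lambda_k$ be its largest weight, and put $\vartheta=1-\lambda_k$, $(\bar v,\bar s)=\sum_i\lambda_i\bar w^i$ and $\rho=\min_{i\ne j}\|u_i-u_j\|$. Then

$$\omega(\bar v,\bar s)=\tfrac14\sum_{i,j}\lambda_i\lambda_j\|u_i-u_j\|^2\ge\tfrac{\rho^2}4\Big(1-\sum_i\lambda_i^2\Big)\ge\tfrac{\rho^2}4\vartheta .$$

For $e=(e_v,e_s)$, let $H(u,e):=e_s-u^{\mathsf T}e_v-\frac12\|e_v\|^2$. We have $\omega(v,s)=\omega(\bar v,\bar s)+H(\bar v,e)$ and $\omega_k=H(u_k,e^k)$. All arguments are bounded, $\|e-e^k\|=O(\tau\vartheta)$, and $\|\bar v-u_k\|=O(\vartheta)$. Therefore

$$H(\bar v,e)-H(u_k,e^k)=\big[H(\bar v,e)-H(\bar v,e^k)\big]-\tau(\bar v-u_k)^{\mathsf T}t^k=O(\tau\vartheta).$$

For small $\tau$ it follows that

$$\mathcal L(x,z)\ge\tfrac12\|z-v\|^2+\omega_k+\rho^2\vartheta/8 .$$

This gives the first inequality. The second follows from $\|z-u_k\|\le\|z-v\|+O(\vartheta+\tau)$ and $\vartheta^2\le\vartheta$. □

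In particular, $\mathcal L\ge0$. Put $D(F):=\mathbb E_F[\Phi_0(\xi)-\frac12\|\xi\|^2]$, so that

$$\mathcal G(x,F)=2\eta-\mathbb E_F[\mathcal L(x,\xi)]-D(F).\tag{4}$$

For every $F\in\mathcal D$,

$$D(F)\ge0,\qquad\|\mathbb E_F[f]-b\|=O(D(F)),\qquad D(F)\le\eta\ \text{ if }\ \mathbb E_F[f]=b.\tag{5}$$

In type I, this holds because $2D(F)$ is the trace of the positive semidefinite matrix $I-\mathbb E_F[\xi\xi^{\mathsf T}]$. In type II, Lemma 3.1 gives $rz_jt-r^2\sigma/2\le z_j^2/2-(z_j-rt)^2/2$, with equality at binary points. For $z\in\mathcal S$, some binary point has $|z_j-rt|\le r2^{-\ell'}$. Thus $0\le\Phi_0(z)-\frac12\|z\|^2\le\eta$ on $\mathcal S$, and (5) follows.

*Part 1.* If $\beta(x)$ is binary, then $\omega_k=0$ and $\mathcal L(x,v^k)=0$ for all $k$. We have $\|v^k-u_k\|_\infty\le\tau$. By Lemma 2.3 and continuity, for small $\tau$ the $v^k$ lie in $\mathcal S$ and $b$ is a positive combination of the $f(v^k)$. This combination defines an $F\in\mathcal D$, and (4) and (5) give $\mathcal G(x,F)\ge\eta$.

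*Part 2.* If $\mathcal G(x,F)>0$, then $\mathbb E_F[\mathcal L]$ and $D(F)$ are both less than $2\eta\le\tau^2$. Let $k(z)$ be the least index satisfying Lemma C.1. It is measurable, because the two conditions are closed in $z$. Let $q_k$ be the probability that $k(\xi)=k$. Then $\mathbb E_F\|\xi-u_{k(\xi)}\|^2=O(\tau^2)$.

Either $\mathcal S$ is bounded or $f$ is quadratic, so $\|f(z)-f(u_k)\|=O(\|z-u_k\|+\|z-u_k\|^2)$ on $\mathcal S$. Together with (5), this gives

$$\Big\|\sum_k(q_k-p_k)f(u_k)\Big\|=O(\tau).$$

The $f(u_k)$ form a basis, so for small $\tau$ every $q_k$ is at least $p_{\min}/2$. By (3),

$$2\eta>\mathbb E_F[\mathcal L]\ge\sum_kq_k\omega_k\ge\tfrac12p_{\min}\tau^24^{-\ell}\operatorname{dist}(x)=4\eta\operatorname{dist}(x).$$

Hence $\operatorname{dist}(x)<1/2$.

*Part 3.* Lemma C.1 gives $\mathcal L(x,0)\ge\min_k\|u_k\|^2/\kappa-\tau^2$. The anchors are nonzero, so this exceeds $2\eta$ for small $\tau$. Since $\Phi_0(0)\ge0$, identity (4) gives $\mathcal G(x,\delta_0)<0$. □

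## D Proof of Lemma 4.2

Let $a^*$ be the maximum of $\sum_z\alpha_z\Delta_x(z)$ over $\mathcal P$. It is attained at a vertex, so $\Delta_x^0+a^*\le\mathcal{LB}(T,K)$. Also $a^*\le2\sup_{F\in\mathcal D}\mathbb E_F\|\xi\|=O(1)$.

Linear programming duality gives $P=\pi^{\mathsf T}f$ with $\pi^{\mathsf T}b=a^*$ and $P\ge\Delta_x$ on $T$. In type I it also gives $v^{\mathsf T}Qv\ge0$ for all $v\in V$, where $Q$ is the symmetric matrix of the quadratic part of $P$.

We have $P(u_k)\ge-2\|u_k\|$ and $\sum_kp_kP(u_k)=a^*$, so $|P(u_k)|=O(1)$ for all $k$. Since the $f(u_k)$ form a basis, $\|\pi\|=O(1)$. This bound does not depend on $T$, $K$, $x$ or the program. In type II, $\mathbb E_F[P]=a^*$ on $\mathcal D$, and the proof is complete.

In type I, let $\nu=\max\{0,-\lambda_{\min}(Q)\}$. If $\nu>0$, take a unit vector $w$ with $(Q+\nu I)w=0$ and a point $v\in V$ with $\|v-w\|\le\sqrt d/K\le1/2$. Then

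$$0\le v^{\mathsf T}Qv=(v-w)^{\mathsf T}(Q+\nu I)(v-w)-\nu\|v\|^2\le2\|Q\|d/K^2-\nu/4 ,$$

so $\nu=O(K^{-2})$. Replace $P$ by $P+\nu\|z\|^2$. The new polynomial is convex, has bounded coefficients, and dominates $\Delta_x$ on $T$. Because $\mathbb E_F[\xi\xi^{\mathsf T}]\preceq I$, its expectation under any $F\in\mathcal D$ is at most $a^*+\nu d$. □

## E Proof of Lemma 4.3

We first treat a single bounded region. The selected points correspond to a uniform grid of slopes.

**Lemma E.1.** *Fix an integer $\Lambda\ge1$ and a compact convex set $B\subset\mathbb R^d$ that contains $0$ and has nonempty interior; constants may depend on both. Let $K\ge1$ be an integer and $\Gamma=B\cap K^{-2}\mathbb Z^d$. From the values on $\Gamma$ of a convex $\Lambda$-Lipschitz function $\phi:\mathbb R^d\to\mathbb R$, one can select $T\subseteq\Gamma$ with $|T|=O(K^d)$ such that*

$$\min_T\,(P+\phi-\psi)\le\min_B\,(P+\phi-\psi)+O(K^{-2})$$

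*for every convex $\Lambda$-Lipschitz $\psi:\mathbb R^d\to\mathbb R$ and every polynomial $P$ whose gradient and Hessian have norm at most $\Lambda$ on $B$.*

*Proof:* Write $P+\phi-\psi=q-\chi$, where

$$q=\phi+\tfrac\Lambda2\|\cdot\|^2,\qquad\chi=\psi+\tfrac\Lambda2\|\cdot\|^2-P .$$

The function $\chi$ is convex on $B$. At each point of $B$ it has a subgradient of norm at most a constant integer $\Lambda'$. For $a\in K^{-1}\mathbb Z^d\cap[-\Lambda',\Lambda']^d$, put $q_a(z)=q(z)-a^{\mathsf T}z$ and let $\hat z_a$ minimize $q_a$ over $\Gamma$. Let $T$ be the set of these points.

Every point of $B$ is within $O(K^{-2})$ of $\Gamma$. For large $K$, this follows by moving the point a distance $O(K^{-2})$ toward the center of a fixed ball in $B$ and rounding. For bounded $K$, it follows from $0\in\Gamma$. Let $z_a$ minimize $q_a$ over $B$. Then $q_a(\hat z_a)\le q_a(z_a)+O(K^{-2})$. Strong convexity gives $q_a(z)\ge q_a(z_a)+\frac\Lambda2\|z-z_a\|^2$ on $B$, so $\|\hat z_a-z_a\|=O(1/K)$.

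Given $z\in B$, take a subgradient $s$ of $\chi$ at $z$ as above, and a grid point $a$ with $\|a-s\|\le\sqrt d/K$. Then

$$
\begin{aligned}
(q-\chi)(\hat z_a)-(q-\chi)(z)&\le q_a(\hat z_a)-q_a(z)+(a-s)^{\mathsf T}(\hat z_a-z)\\
&\le O(K^{-2})-\tfrac\Lambda2\|z-z_a\|^2+\tfrac{\sqrt d}K\|z-z_a\|\ \le\ O(K^{-2}).\qquad\square
\end{aligned}
$$

Direct search finds all the $\hat z_a$ in $O(K^{3d})$ operations, which is $O(K^{dm})$ when $m\ge3$. If $m=2$, then $d=1$, and bisection on each convex sequence takes $O(K\log K)$ operations in total.

*Bounded support.* Apply Lemma E.1 with $B=\mathcal S$, $\phi=-g(x_1,\cdot)$ and $\psi=-g(x,\cdot)$. The bound $\|\pi\|\le M$ fixes a suitable $\Lambda$ in advance. The functions $P-\Delta_x$ and $P+\phi-\psi$ differ by a constant, so $P-\Delta_x\ge-O(K^{-2})$ on $\mathcal S$. Adding the anchors to $T$ completes this case.

*Unbounded support.* Here $\mathcal S=\mathbb R^d$, and $P$ is quadratic with $Q\succeq0$. Write $K=2^J$. Treat the cube $[-1,1]^d$ as in the bounded case. For $j=0,\dots,J-1$, put $r=4^j$. For each coordinate $i$ and each $v\in2^{-j}\mathbb Z^d\cap[-1,1]^d$ with $|v_i|=1$, define a *cell* as the image of $[-1,1]^d$ under

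$$Z(w)=\tfrac12(5+3w_i)\,r\,v+4\sqrt r\sum_{l\ne i}w_l\,\mathbf e_l ,$$

where $\mathbf e_l$ is the $l$-th unit vector. Rounding $z/\|z\|_\infty$ to such a $v$ shows that these $O(2^{j(d-1)})$ cells cover the shell $r\le\|z\|_\infty\le4r$.

The functions $\phi=-g(x_1,Z(\cdot))/r$ and $\psi=-g(x,Z(\cdot))/r$ are convex and $O(1)$-Lipschitz. For each cell, apply the selection of Lemma E.1 to $\phi$ on $[-1,1]^d$, with $2^{-j}K$ in place of $K$ and a sufficiently large constant $\Lambda$. Add the images under $Z$ of the selected points to $T$, together with the anchors. The total number of points is

$$O(K^d)+\sum_jO\big(2^{j(d-1)}(2^{-j}K)^d\big)=O(K^d).$$

The same summation bounds the evaluations by $O(K^{2d})$ and the operations by $O(K^{3d})$.

We claim that $P-\Delta_x\ge-O(r^2/K^2)$ on each cell. We may assume that $P(z)<\Delta_x(z)$ at some point $z$ of the cell, since otherwise there is nothing to prove. Then $z^{\mathsf T}Qz=O(1+\|z\|)=O(r)$. Every point of the cell has the form $av+O(\sqrt r)$ with $r\le a\le4r$. Applied to $z$, this gives $r\|Q^{1/2}v\|=O(\sqrt r)$. Applied to any other point $z'$ of the cell, it then gives $\|Q^{1/2}z'\|=O(\sqrt r)$.

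Thus the quadratic polynomial $P(Z(\cdot))/r$ is bounded by a constant on $[-1,1]^d$, and so are its gradient and Hessian. These constants depend only on $d$ and $M$, which fixes $\Lambda$ in advance. Lemma E.1 now gives $(P-\Delta_x)/r\ge-O(4^j/K^2)$ on the cell, which is the claim.

This proves the required inequality for $\|z\|_\infty\le K^2$. For larger $z$, the condition $Q\succeq0$ gives $P(z)-\Delta_x(z)\ge-O(\|z\|)\ge-O(\|z\|^2/K^2)$. □
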